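\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rem}{\mathrm{rem}}
\newcommand{\tr}{\mathrm{tr}}

\title{Bias cancellation in the de-biased fused graphical lasso and its sharp sparsity range for comparing Gaussian precision matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much sparsity is needed by the de-biased fused graphical lasso test of Zhang, Bai, Li and Yang [arXiv:2303.01326] for a contrast of entries of several precision matrices.
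Their limit theorems require the number $s$ of non-zero off-diagonal entries to be $o(\sqrt n/\log p)$ or smaller.
We consider a fixed number of Gaussian populations with bounded eigenvalues, a sufficiently large lasso parameter $\lambda\asymp\sqrt{\log p/n}$, a fusion parameter of order at most $\lambda$, and $s=o(n/\log p)$.
If the matrices differ in at most $r$ off-diagonal positions and by at most $\delta$ in Frobenius norm, the biases of the groups cancel up to the order
\[
b=\sqrt s\,\lambda\min\{\delta,\sqrt r\,\lambda\}+s\lambda^2\min\{\delta,1\}.
\]
We construct examples attaining this order whenever $p\ge s$ and $r$ exceeds a constant.
In that range, the studentized statistic is uniformly asymptotically standard normal if and only if $\sqrt n\,b\to0$.
When $r$ is unrestricted and $p\ge s^{2+\eta}$, no other statistic can weaken this condition.
For equal matrices, the test is valid for all $s=o(n/\log p)$.
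This is also sharp: at $s\asymp n/\log p$, star graphs with suitable bounded spectra give every limiting size in $(0,1)$.
\end{abstract}

\section{Introduction}

A Gaussian graphical model describes the conditional dependence among $p$ variables through the non-zero entries of the precision matrix, the inverse of the covariance matrix.
When the same variables are measured in several populations, one often asks whether an edge has the same weight in all of them.
The populations are usually alike, and it is natural to ask how much this helps.

For one population, Yuan and Lin \cite{YL} studied the $l_1$-penalized likelihood, and rates of convergence were obtained by Rothman et al.\ \cite{RBLZ} and Ravikumar et al.\ \cite{RWRY}.
Jankov\'a and van de Geer \cite{JG15,JG18} proved that a de-biased version is asymptotically normal.
Ren et al.\ \cite{RSZZ} showed that, for large $p$, root-$n$ estimation of an entry is impossible once the degree is of larger order than $\sqrt n/\log p$.
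In regression, Javanmard and Montanari \cite{JM} passed the analogous barrier when the design covariance is known or has a sparse inverse.

For $K$ populations with precision matrices $\Theta_0^{[k]}=(\Sigma_0^{[k]})^{-1}$ and sample covariance matrices $\hS^{[k]}$, Danaher et al.\ \cite{DWW} introduced the fused graphical lasso (FGL).
In the form used by Zhang et al.\ \cite{ZBLY}, the estimator $\{\hT^{[k]}\}$ minimizes
\[
\sum_{k}\big\{\tr(\hS^{[k]}\Theta^{[k]})-\log\det\Theta^{[k]}\big\}+\mathbf P(\{\Theta^{[k]}\})
\]
over positive-definite matrices, where
\[
\mathbf P(\{\Theta^{[k]}\})=\lambda\sum_k\|(\Theta^{[k]})^-\|_1+\rho\sum_{k<k'}\|(\Theta^{[k]}-\Theta^{[k']})^-\|_1
\]
and $M^-$ is the off-diagonal part of $M$.
To test $H_0:\Psi_{ij}=0$, where $\Psi=\sum_ka_k\Theta_0^{[k]}$, they use the $(i,j)$-entry of
\begin{equation}\label{stat}
T=\sum_ka_k\big(2\hT^{[k]}-\hT^{[k]}\hS^{[k]}\hT^{[k]}\big).
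\end{equation}
Let $s$ bound the number of non-zero off-diagonal entries of each matrix, and let $d$ be the maximal degree.
For sub-Gaussian data, their limit theorem assumes $(p+s)\sqrt d=o(\sqrt n/\log p)$, or $s\sqrt d=o(\sqrt n/\log p)$ for a weighted version.
The proof bounds the remainder of each group separately and makes no use of similarity between the populations.
Their simulations hint that similarity matters: the intervals over-cover when two matrices are equal, and mostly under-cover on the support when one is half of the other.

Other procedures for comparing networks include the nodewise tests of Xia et al.\ \cite{XCC}, the de-biased fused regressions of Belilovsky et al.\ \cite{BVB}, and the direct estimators of the difference of Kim et al.\ \cite{KLK} and Hellstern et al.\ \cite{HKS}.
The last paper notes that it is not settled which restrictions on the individual matrices are unavoidable.
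Ren et al.\ \cite{RKFL} and Bhowal et al.\ \cite{BPBD} use a common support, and Li et al.\ \cite{LCL} use similar auxiliary populations to infer one target graph.
Zhu and Bradic \cite{ZB} built a test of equality of two regression vectors that need not be sparse.
We are not aware of earlier results on the statistic (\ref{stat}) that exploit cancellation between its remainders.

We find the exact order of this cancellation for Gaussian data with $s=o(n/\log p)$.
The remainder of one group can be as large as $s\log p/n$, but its random fluctuation is $o(n^{-1/2})$.
In a contrast, only the differences between the deterministic parts survive.
We bound these differences and construct graphs that attain the bound.
Gaussian concentration of penalized estimators, viewed as Lipschitz functions of the data, is a known tool in regression; see Bellec and Tsybakov \cite{BT}.
Our lower bound for arbitrary statistics adapts the random-support prior of \cite{RSZZ}.

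Section 2 states the upper bound, the lower bounds, and a comparison of the weighted and unweighted tests.
Section 3 evaluates the results in special cases.
The proofs are in the Appendix.

\section{Main results}

We write $\|M\|$, $\|M\|_F$, $\|M\|_\infty$ and $\|M\|_1$ for the spectral, Frobenius, entrywise supremum and entrywise $l_1$ norms.
The $i$-th coordinate vector is $e_i$, and $\mathbf 1_{\cU}$ is the indicator vector of a set $\cU$.
The number $K\ge2$ and the non-zero vector $a=(a_1,\dots,a_K)$ are fixed, and we call $a$ a \emph{contrast} if $\sum_ka_k=0$.
Limits are taken as $n,p\to\infty$ with $\log p=o(n)$.
Constants $c,C>0$ may depend on $K$, $a$ and the constants $L,A$ below.

\begin{condition}[Gaussian samples]\label{c1}
The $K$ samples are independent. The $k$-th consists of $n$ independent vectors $\mathbf x_t^{[k]}\sim N(0,\Sigma_0^{[k]})$, and $\hS^{[k]}=n^{-1}\sum_t\mathbf x_t^{[k]}(\mathbf x_t^{[k]})^T$.
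\end{condition}

Fix $L>1$. For $s\ge1$, $0\le r\le Ks$ and $0\le\delta\le\infty$, let $\cG(s,r,\delta)$ be the set of tuples $\{\Theta_0^{[k]}\}$ such that
\begin{itemize}
\item each matrix has eigenvalues in $[1/L,L]$ and at most $s$ non-zero off-diagonal entries;
\item the $K$ matrices agree at all but at most $r$ off-diagonal positions;
\item $\|\Theta_0^{[k]}-\Theta_0^{[k']}\|_F\le\delta$ for all $k,k'$.
\end{itemize}
The second requirement is void for $r=Ks$, and the third for $\delta=\infty$.

\begin{condition}[Tuning parameters]\label{c2}
The tuning parameters are non-random, with $A_0\le\lambda\sqrt{n/\log p}\le A$ and $0\le\rho\le A\lambda$. Here $A_0=A_0(L)$ is sufficiently large, and $A\ge A_0$ is an arbitrary constant.
\end{condition}

\begin{condition}[Sparsity]\label{c3}
$s=o(n/\log p)$, that is, $\ell:=\sqrt s\,\lambda\to0$.
\end{condition}

As in \cite{ZBLY}, the remainder is defined by
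\[
T-\Psi=\sum_ka_k\Xi^{[k]}+\rem,\qquad \Xi^{[k]}=-\Theta_0^{[k]}(\hS^{[k]}-\Sigma_0^{[k]})\Theta_0^{[k]},
\]
and the studentized statistic is
\[
z_{ij}=\frac{\sqrt n\,(T_{ij}-\Psi_{ij})}{\hat\sigma_{ij}},\qquad
\hat\sigma_{ij}^2=\sum_ka_k^2\big\{\hT^{[k]}_{ii}\hT^{[k]}_{jj}+(\hT^{[k]}_{ij})^2\big\}.
\]
The test compares $\sqrt n\,|T_{ij}|/\hat\sigma_{ij}$ with a fixed normal quantile.
The \emph{weighted} version applies the FGL to the sample correlation matrices and multiplies the $k$-th solution on both sides by $\mathrm{diag}(\hS^{[k]})^{-1/2}$.
We mean the unweighted version unless we say otherwise.

\subsection{Asymptotic property}

Put
\begin{equation}\label{b}
b=b(s,r,\delta)=\ell\min\{\delta,\sqrt r\,\lambda\}+\ell^2\min\{\delta,1\}.
\end{equation}
For $r=Ks$, this reduces to $b\asymp\ell\min\{\delta,\ell\}$.

\begin{thm}\label{upper}
Suppose that Conditions \ref{c1}--\ref{c3} hold and $a$ is a contrast. Uniformly over $\cG(s,r,\delta)$ and over $(i,j)$,
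\[
\rem_{ij}=O_p\big(b+\ell/\sqrt n\big),\qquad \|\rem\|_\infty=O_p(b+\ell\lambda).
\]
If $\sqrt n\,b\to0$, then $z_{ij}\to_DN(0,1)$, with the same uniformity.
For $r=Ks$, these conclusions also hold for the weighted version.
\end{thm}

\begin{rmk}
With no similarity, the condition is $s=o(\sqrt n/\log p)$, so the term $p$ and the factor $\sqrt d$ in \cite{ZBLY} are not needed.
For equal matrices, $b=0$ and $s=o(n/\log p)$ suffices.
No irrepresentability or minimal signal condition is used.
On the other hand, Condition \ref{c1} is stronger than the sub-Gaussian condition of \cite{ZBLY}.
\end{rmk}

\subsection{Lower bounds}

The order (\ref{b}) cannot be reduced.

\begin{thm}\label{sharp}
Under the assumptions of Theorem \ref{upper}, there are constants $r_0,c>0$ with the following property.
If $r_0\le r\le Ks$ and $s\le p$, then for all large $n$ there are a tuple in $\cG(s,r,\delta)$ with $\Theta^{[k]}_{0,12}=0$ for every $k$, a sign $\varsigma_n\in\{-1,1\}$, and random variables $N_n\to_DN(0,1)$ such that
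\[
P\big(\varsigma_nz_{12}\ge N_n+c\sqrt n\,b\big)\to1 .
\]
Hence, in this range, $z_{12}\to_DN(0,1)$ uniformly over $\cG(s,r,\delta)$ if and only if $\sqrt n\,b\to0$.
If $\sqrt n\,b\to\infty$, the size of the test tends to one.
\end{thm}

\begin{rmk}
The first term of $b$ is attained by weak edges that are present in one group only and are too small for the estimator to retain.
The second is attained by a bounded number of stronger edges that join two components of the graph in one group.
The order is the same for all $\rho\in[0,A\lambda]$.
Thus, in the worst case, the gain comes from the similarity of the populations and is not increased by the fusion penalty.
\end{rmk}

When only the Frobenius distance is restricted, the same boundary applies to every method.

\begin{thm}\label{minimax}
Under the assumptions of Theorem \ref{upper}, let $r=Ks$, $s\ge6$ and $p\ge s^{2+\eta}$ for a fixed $\eta>0$.
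For large $n$, there is a prior on $\cG(s,Ks,\delta)$ under which $\Psi_{12}$ is a constant with $|\Psi_{12}|\ge c_\eta b$, such that the total variation distance between the resulting law of the data and their law under $\Theta_0^{[1]}=\dots=\Theta_0^{[K]}=I$ tends to zero.
Consequently, unless $\sqrt n\,b\to0$, no estimator $\hat\psi$ satisfies $\sqrt n(\hat\psi-\Psi_{12})/\sigma\to_DN(0,1)$ uniformly over this class, for any non-random scale $\sigma>0$ that is uniformly bounded.
\end{thm}

For $r=o(s)$, our lower bound concerns the statistic (\ref{stat}) only. We do not claim that it is minimax in that case.

The next example shows that Condition \ref{c3} cannot be dropped, even for equal matrices.

\begin{thm}\label{star}
Suppose that Conditions \ref{c1} and \ref{c2} hold. Fix $\beta,t>0$, let $q=\lceil t^2/\lambda^2\rceil$, and assume $p\ge q+2$.
Take $\cU\subset\{3,\dots,p\}$ with $|\cU|=q$, put $w=\mathbf 1_{\cU}/\sqrt q$, and define
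\[
M(x)=I+x(e_1w^T+we_1^T)+x^2e_1e_1^T .
\]
Let every $\Theta_0^{[k]}$ equal $M(\beta+\sqrt q\,\lambda)$.
Then $s=2q\asymp n/\log p$, the eigenvalues are bounded above and below in terms of $\beta+t$, and
\[
z_{12}\to_DN(0,v),\qquad v=\frac{(1-\beta t)^2+\beta^2}{1+\beta^2}.
\]
\end{thm}

\begin{rmk}
For any given $L>1$, all sufficiently small $\beta,t$ give eigenvalues in $[1/L,L]$ and $v<1$.
So $o(n/\log p)$ cannot be replaced by a small multiple of $n/\log p$.
The test is conservative for $\beta t<2$ and anti-conservative for $\beta t>2$.
Every $v>0$, and hence every limiting size in $(0,1)$, occurs: choose $\beta$ with $\beta^2/(1+\beta^2)<v$ and solve for $t>1/\beta$.
\end{rmk}

\subsection{Proportional matrices}

The ``Linear Null'' of \cite{ZBLY} takes $\Theta_0^{[2]}=\frac12\Theta_0^{[1]}$.
Here the weighted and unweighted tests have different sparsity ranges.

\begin{thm}\label{prop}
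Suppose that Conditions \ref{c1}--\ref{c3} hold, $K=2$, $\omega\in(1/L,1)$ is fixed and $a=(\omega,-1)$.
Consider the tuples in $\cG(s,2s,\infty)$ with $\Theta_0^{[2]}=\omega\Theta_0^{[1]}$.
\begin{itemize}
\item[(i)] For the weighted version, $z_{ij}\to_DN(0,1)$ uniformly over these tuples.
\item[(ii)] For the unweighted version, if $s\le p$ and $s\log p/\sqrt n\to\infty$, then $|z_{12}|\to\infty$ in probability along some sequence of these tuples.
\end{itemize}
\end{thm}

\section{Numerical study}

This section evaluates the formulas above. No simulation is involved.

\subsection{Sparsity ranges}

Table \ref{t1} solves $\sqrt n\,b\to0$ for several kinds of similarity, always within Condition \ref{c3}.
The first row is sharp by Theorem \ref{star}.
The others are sharp by Theorem \ref{sharp} when $p\ge s$ and $r\ge r_0$.
The last two are sharp for all methods under the conditions of Theorem \ref{minimax}.

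\begin{table}[htbp]
\centering
\caption{Range in which $z_{ij}$ is uniformly asymptotically standard normal.}\label{t1}
\smallskip
\begin{tabular}{ll}\hline
Similarity & Range\\\hline
Equal matrices & $s=o(n/\log p)$\\
$r$ weak differences, $\delta=\sqrt r\,\lambda$ & $sr=o(n/\log^2p)$\\
$r$ bounded, $\lambda\le\delta\le1$ & $s=o\big(\min\{n/\log^2p,\ \sqrt n/(\delta\log p)\}\big)$\\
Frobenius distance at most $\delta$ & $s=o\big(\max\{\sqrt n,\ \delta^{-2}\}/\log p\big)$\\
None & $s=o(\sqrt n/\log p)$\\\hline
\end{tabular}
\end{table}

\subsection{Limiting coverage probabilities}

Table \ref{t2} gives the limiting coverage $2\Phi(1.96/\sqrt v)-1$ of the nominal $95\%$ interval in Theorem \ref{star}, for $\beta=1$.

\begin{table}[htbp]
\centering
\caption{Limiting coverage for equal star graphs.}\label{t2}
\smallskip
\begin{tabular}{lccccc}\hline
$t$ & 0.5 & 1 & 2 & 3 & 5\\\hline
$v$ & 0.625 & 0.5 & 1 & 2.5 & 8.5\\
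Coverage & 0.987 & 0.994 & 0.950 & 0.785 & 0.499\\\hline
\end{tabular}
\end{table}

Zhang et al.\ report coverage near $0.99$ for equal matrices and as low as $0.86$ for proportional ones.
Their designs are too dense for Condition \ref{c3}, so a comparison can only be qualitative.
Theorems \ref{star} and \ref{prop} exhibit both effects, and Table \ref{t2} shows that over-coverage for equal matrices is not a general rule.

\appendix
\section*{Appendix}
\section{Proofs of the theorems}

We write $\Theta_k,\Sigma_k,S_k,\hT_k$ for $\Theta_0^{[k]},\Sigma_0^{[k]},\hS^{[k]},\hT^{[k]}$, and omit the subscript for the whole $K$-tuple.
Operations on tuples are componentwise.
The Frobenius norm of a tuple is the root of the sum of squares, and its other norms are maxima over $k$.
For matrices and tuples, $O(\cdot)$ and $o_p(\cdot)$ refer to the Frobenius norm.
Throughout, $n$ is large and the groups are labelled so that $a_1\ne0$.

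With $W=S-\Sigma$ and $\Delta=\hT-\Theta$, direct expansion gives
\begin{equation}\label{ups}
\rem=\sum_ka_k\Upsilon_k,\qquad \Upsilon=-\Delta\Sigma\Delta-\Delta W\Theta-\Theta W\Delta-\Delta W\Delta .
\end{equation}
We use three standard facts \cite[Chapters 2 and 6]{W}.
\begin{itemize}
\item[(F1)] If all variances are at most $L$, then $\|W_k\|_\infty\le C_L\sqrt{\log p/n}$ with probability $1-O(p^{-3})$.
\item[(F2)] If $G$ is an $m\times n$ standard Gaussian matrix and $m+x\le n$, then $\|GG^T/n-I\|\le C\sqrt{(m+x)/n}$ with probability at least $1-2e^{-x}$.
\item[(F3)] A $1$-Lipschitz function of a standard Gaussian vector is within $\sqrt{2x}$ of its mean with probability at least $1-2e^{-x}$.
\end{itemize}
We choose $A_0$ so that, on the event in (F1), all sample covariances and sample correlations are within $\lambda/2$ of their population values.

The FGL objective is strictly convex.
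It attains its minimum, because the unfused objective has compact sublevel sets when the $S_k$ have positive diagonals (see \cite{RWRY}) and the fusion term is non-negative.
The minimizer is characterized by $\hT^{-1}-S\in\partial\mathbf P(\hT)$.
Since $\mathbf P$ is a sum over off-diagonal positions, a subgradient can be chosen separately at each symmetric pair of positions, and the following hold.
\begin{itemize}
\item[(S1)] Every subgradient has zero diagonal and entries of size at most $\lambda+(K-1)\rho\le C\lambda$.
\item[(S2)] Where all $K$ entries vanish, every vector in $[-\lambda,\lambda]^K$ is admissible.
\item[(S3)] Where all $K$ entries are equal and positive, $(\lambda,\dots,\lambda)$ is admissible.
\end{itemize}
Property (S2) gives the screening rule of \cite{DWW}: if all entries of all $S_k$ between the blocks of a partition are at most $\lambda$ in size, then $\hT$ is block diagonal, and each block solves its own FGL problem.

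All our estimates of $\hT$ use the following standard monotonicity argument.

\begin{lem}\label{stab}
Let $\tT$ be a positive-definite tuple, called a candidate, and let $\widetilde Z\in\partial\mathbf P(\tT)$.
Define its defect by $\varepsilon=\|\tT^{-1}-S-\widetilde Z\|_F$. Then
\[
\|\hT-\tT\|_F\le\|\hT\|\,\|\tT\|\,\varepsilon .
\]
If $\|\tT\|\varepsilon\le1/2$, then $\|\hT-\tT\|_F\le2\|\tT\|^2\varepsilon$.
\end{lem}

\begin{proof}
Put $D=\hT-\tT$. Since $\partial\mathbf P$ is monotone,
\[
0\le\langle\hT^{-1}-S-\widetilde Z,D\rangle
\le-\sum_k\tr(\hT_k^{-1}D_k\tT_k^{-1}D_k)+\varepsilon\|D\|_F
\le-\frac{\|D\|_F^2}{\|\hT\|\|\tT\|}+\varepsilon\|D\|_F .
\]
The second claim follows from $\|\hT\|\le\|\tT\|+\|D\|_F$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\emph{Step 1: reduction of the dimension.}
Fix $(i,j)$. Let $V$ consist of $i$, $j$ and all nodes that have an edge in some group, so that $m=|V|\le Ks+2$.
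A node outside $V$ is independent of all other nodes in every group.
By (F1) and screening, with probability $1-O(p^{-3})$ the statistics $T_{ij}$ and $\hat\sigma_{ij}$ equal those computed from the variables in $V$ alone.
From now on, all matrices are restricted to $V$.

Write the $k$-th data matrix as $\Sigma_k^{1/2}G_k$, with independent standard Gaussian $m\times n$ matrices $G_k$.
Put $Y_k=G_kG_k^T/n-I$, so that $W=\Sigma^{1/2}Y\Sigma^{1/2}$.
Let $\cE(\Theta)$ be the set of $G=(G_k)$ on which the bound in (F1) holds for all $k$ and $\|Y\|\le C\ell$.
By (F2) with $x=3\log p$, it has probability $1-O(p^{-3})$.

\emph{Step 2: size and stability of the estimator.}
On $\cE(\Theta)$, take $\Theta$ as the candidate.
By (S2), we may set $\widetilde Z=-W$ wherever all $K$ matrices vanish.
At most $Ks+m$ positions remain, and each contributes $O(\lambda)$ by (S1).
The defect is therefore $O(\ell)$, and Lemma \ref{stab} and (\ref{ups}) give
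\begin{equation}\label{size}
\|\Delta\|_F\le C\ell,\qquad \|\Upsilon\|_F\le C\ell^2 .
\end{equation}
In particular, the eigenvalues of $\hT$ lie in $[1/(2L),2L]$.
Now let $S$ and $S'$ be two inputs arising in this way, possibly from different parameters, with solutions $\hT$ and $\hT'$.
Using $\hT'$ as the candidate for $S$, we obtain
\begin{equation}\label{lip}
\|\hT-\hT'\|_F\le C\|S-S'\|_F .
\end{equation}

Both (\ref{size}) and (\ref{lip}) hold for the weighted version.
The inverse correlation matrices have the same supports as the $\Theta_k$ and eigenvalues in $[L^{-2},L^2]$, so the argument applies on the correlation scale.
The matrices $\mathrm{diag}(S_k)^{-1/2}$ are bounded in spectral norm, are Lipschitz in $S_k$ for the Frobenius norm, and are within $C\sqrt m\,\lambda\le C\ell$ of their population values in that norm.
Multiplication by them preserves both bounds.

\emph{Step 3: equal populations.}
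Define a reference experiment, marked by primes, with $\Theta'_k=\Theta_K$ for all $k$ and with the same matrices $G_k$.
Put $f_k(G)=(\Upsilon'_k)_{ij}$.
Each product in (\ref{ups}) has three bounded factors, at least two of which have spectral norm $O(\ell)$.
On $\cE(\Theta')$ we have $\|G_k\|\le2\sqrt n$, so the map $G\mapsto S'$ is $Cn^{-1/2}$-Lipschitz there.
By (\ref{lip}), $f_1$ is $C\ell n^{-1/2}$-Lipschitz on $\cE(\Theta')$.
Extend it to a function $f$ on the whole space with the same Lipschitz constant.

Let $\pi_k$ exchange $G_1$ and $G_k$.
The set $\cE(\Theta')$ is invariant under $\pi_k$, and the penalty is symmetric in the groups.
Hence $f_k=f\circ\pi_k$ on $\cE(\Theta')$.
The functions $f\circ\pi_k$ have the same mean, and $\sum_ka_k=0$. By (F3),
\begin{equation}\label{null}
P\big(|\rem'_{ij}|>C\ell\sqrt{x/n}\big)\le2Ke^{-x}+O(p^{-3}).
\end{equation}

\emph{Step 4: comparison with the reference experiment.}
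If $\delta\ge1$, then $b\ge\ell^2$ and (\ref{size}) gives the required bounds.
Let $\delta\le1$ and work on $\cE(\Theta)\cap\cE(\Theta')$.
Inversion and the square root are Lipschitz for the Frobenius norm on matrices with spectrum in $[1/L,L]$. Hence
\begin{equation}\label{WW}
\|\Sigma-\Sigma'\|_F\le C\delta,\qquad \|W-W'\|_F\le C\|Y\|\delta .
\end{equation}
Since $\|W\|,\|W'\|\le L\|Y\|$, changing one factor at a time in (\ref{ups}) gives
\begin{equation}\label{key}
\Upsilon-\Upsilon'=\Delta'\Sigma'\Delta'-\Delta\Sigma\Delta+O\big(\|Y\|\,\{\|\Delta-\Delta'\|_F+\ell\delta\}\big),
\end{equation}
and thus
\begin{equation}\label{key2}
\|\Upsilon-\Upsilon'\|_F\le C\ell\,\|\Delta-\Delta'\|_F+C\ell^2\delta .
\end{equation}
By (\ref{size}), (\ref{lip}) and (\ref{WW}), both versions of the estimator satisfy
\begin{equation}\label{D1}
\|\Delta-\Delta'\|_F\le C\min\{\delta,\ell\}.
\end{equation}

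For the unweighted version, also consider the candidate $\tT=\Theta+\Delta'=\hT'+(\Theta-\Theta')$.
Let $Z'=(\hT')^{-1}-S'\in\partial\mathbf P(\hT')$.
The tuples $\tT$ and $\hT'$ agree at all but $r$ off-diagonal positions.
So there is $\widetilde Z\in\partial\mathbf P(\tT)$ with $\|\widetilde Z-Z'\|_F\le C\sqrt r\,\lambda$. Moreover,
\[
\tT^{-1}-S-\widetilde Z=\big\{\Sigma'\Delta'(\hT')^{-1}-\Sigma\Delta'\tT^{-1}\big\}-(W-W')+(Z'-\widetilde Z).
\]
The first two terms are $O(\ell\delta)$, so Lemma \ref{stab} gives
\begin{equation}\label{D2}
\|\Delta-\Delta'\|_F=\|\hT-\tT\|_F\le C(\sqrt r\,\lambda+\ell\delta).
\end{equation}
Inequalities (\ref{key2})--(\ref{D2}) yield $|\rem_{ij}-\rem'_{ij}|\le Cb$.
For $r=Ks$, (\ref{D2}) is not needed, which covers the weighted version.

Together with (\ref{null}), this proves the first bound.
The second follows with $x=3\log p$ and a union bound over $(i,j)$.
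Finally, $\sqrt n\,\Xi^{[k]}_{ij}$ is a normalized sum of independent centred products of Gaussian variables.
The summands have bounded fourth moments and variance $(\Theta_k)_{ii}(\Theta_k)_{jj}+(\Theta_k)_{ij}^2\ge L^{-2}$.
Lyapunov's theorem applies, and $\hat\sigma_{ij}$ is consistent by (\ref{size}). \qed

\subsection{Proof of Theorem \ref{sharp}}

We first build a graph on which a fixed fraction of the whole estimation error falls into one column, along a sparse direction $\gamma$.

Let $o$ be a node, and let $\cU$ and $\cH$ be disjoint sets of further nodes, with $|\cU|=q$ and $|\cH|=h$ even.
Put $w=\mathbf 1_{\cU}/\sqrt q$ and $g=\mathbf 1_{\cH}/\sqrt h$.
Split $\cH$ into halves $\cH_1,\cH_2$ and define
\[
\phi=\frac{2\,\mathbf 1_{\cH_1}+4\,\mathbf 1_{\cH_2}}{\sqrt h},\qquad
\gamma=\sqrt{\frac{2}{5h}}\,\big(2\,\mathbf 1_{\cH_1}-\mathbf 1_{\cH_2}\big).
\]
Then $\gamma$ is a unit vector with $\|\gamma\|_\infty\le2/\sqrt h$, $\phi^T\gamma=0$ and $g^T\gamma=1/\sqrt{10}$.
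With $\kappa=(1-1/L)/2$ and $\ell_0=\lambda\sqrt{qh}$, let
\[
\Omega_*=I+\kappa(e_ow^T+we_o^T),\qquad \Omega=\Omega_*+\ell_0(w\phi^T+\phi w^T).
\]
The matrix $\Omega$ has at most $3qh$ non-zero off-diagonal entries.
It satisfies $\|\Omega-I\|\le\kappa+O(\ell_0)$ and $\Omega\gamma=\gamma$.

\begin{lem}\label{gadget}
There is an even constant $h_0\ge4$ such that the following holds.
If $q,h\ge h_0$, $\ell_0\to0$ and all $K$ populations on these nodes have precision matrix $\Omega$, then with probability tending to one
\[
\gamma^T(\hT_1-\Omega)e_o\le-\kappa\ell_0/4 .
\]
\end{lem}

\begin{proof}
Let $E=\ell_0(wg^T+gw^T)$, whose non-zero entries equal $\lambda$. In every group, take the candidate
\[
\tT_k=\Omega-\Omega_*E\Omega_*=\Omega-\ell_0\big\{(w+\kappa e_o)g^T+g(w+\kappa e_o)^T\big\}.
\]
Since $\Omega-\Omega_*=O(\ell_0)$, we have $\tT_k^{-1}-S_k=E-W_k+O(\ell_0^2)$.
The entries of the candidate on $\cU\times\cH$ are $\lambda$ or $3\lambda$, so (S3) allows $\widetilde Z_k=E$ there.
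Where the candidate vanishes, take $\widetilde Z=-W$.
The remaining $O(q+h)$ positions lie on the diagonal or in row or column $o$.
The defect is at most
\[
O_p\big(\sqrt{qh/n}\big)+C\lambda\sqrt{q+h}+C\ell_0^2\le\ell_0\big\{Ch_0^{-1/2}+o_p(1)\big\},
\]
because $\sqrt n\,\lambda\to\infty$.
Now $\gamma^T(\tT_1-\Omega)e_o=-\kappa\ell_0/\sqrt{10}$, and Lemma \ref{stab} gives the claim for large $h_0$.
\end{proof}

Put $r_0=16Kh_0^2$, so that $s\ge16h_0^2$.
Both constructions use an even $h\in[h_0,s/(16h_0)]$ and $q=\lfloor s/(8h)\rfloor$.
Then $q\ge h_0$ and $\ell_0\asymp\ell$.
Two copies of $\Omega$ have at most $3s/4$ non-zero off-diagonal entries and occupy at most $s\le p$ nodes.

In both constructions, groups $2,\dots,K$ have the reference precision matrix, and group $1$ has this matrix plus a perturbation $\Gamma$ with $\|\Gamma\|_F=\sqrt2\,\tau$.
We also write $\Gamma$ for the tuple $(\Gamma,0,\dots,0)$.
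We keep the notation and the events of the preceding proof.
Relations (\ref{WW}) and (\ref{key}) hold with $\tau$ in place of $\delta$, and by (F2)
\begin{equation}\label{Y}
\|Y\|=O_p(\sqrt{s/n})=o_p(\ell).
\end{equation}

\emph{First construction.}
Let $h$ be the largest even integer not exceeding $\min\{r/2,s/(16h_0)\}$. Then $h\asymp r$, as $r\le Ks$.
The reference matrix is $\Omega\oplus I$, with $o=1$ and with node $2$ in the identity block. Put
\[
\Gamma=\tau(e_2\gamma^T+\gamma e_2^T),\qquad \tau=\min\{\delta,\sqrt h\,\lambda\}/8 .
\]
The tuple belongs to $\cG(s,r,\delta)$, all its $(1,2)$-entries vanish, and $\|\Gamma\|_\infty\le\lambda/4$.
The reference matrix is the identity on the span of $e_2$ and $\gamma$, so $\Sigma-\Sigma'=-\Gamma+O(\tau^2)$.

Take the reference solution $\hT'$ as the candidate.
By screening, node $2$ is isolated in $\hT'$, and $Z'=-W'$ off the diagonal in row and column $2$.
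Thus $Z'+\Gamma\in\partial\mathbf P(\hT')$ by (S2). Since
\[
(\hT')^{-1}-S=Z'+\Gamma+O(\tau^2)+O(\|Y\|\tau),
\]
the defect is $o_p(\tau)$. It follows that $\Delta=\Delta'-\Gamma+o_p(\tau)$.
As $\tau=O(\ell)$, (\ref{key}) and (\ref{Y}) give
\[
\Upsilon-\Upsilon'=\Delta'\Sigma'\Gamma+\Gamma\Sigma'\Delta'-\Gamma\Sigma'\Gamma+o_p(\ell\tau).
\]
We have $\Gamma e_1=0$ and $\Sigma'_1\Gamma e_2=\tau\gamma$. Therefore
\[
\rem_{12}-\rem'_{12}=a_1\tau\,\gamma^T\Delta'_1e_1+o_p(\ell\tau).
\]
By Lemma \ref{gadget}, with probability tending to one,
\begin{equation}\label{ex1}
-\mathrm{sign}(a_1)(\rem_{12}-\rem'_{12})\ge c\,\ell\min\{\delta,\sqrt r\,\lambda\}.
\end{equation}

\emph{Second construction.}
Let $h=h_0$. The reference matrix is $\Omega\oplus\Omega\oplus I$.
The first copy has $o=1$ and direction $\gamma_1$, and the second has $o=2$ and direction $\gamma_2$.
For a small constant $c_0\le\kappa/2$, put
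\[
\Gamma=\tau(\gamma_1\gamma_2^T+\gamma_2\gamma_1^T),\qquad \tau=c_0\min\{\delta,1\}.
\]
This matrix has $2h_0^2$ non-zero entries.
Again the tuple belongs to $\cG(s,r,\delta)$, its $(1,2)$-entries vanish, and $\Sigma-\Sigma'=-\Gamma+O(\tau^2)$.
Until $c_0$ is chosen, constants do not depend on it.

By screening, $\hT'$ and $Q=(\hT')^{-1}$ are block diagonal, and $Z'=-W'$ between the two copies.
Also $Q-\Sigma'=Z'+W'$ has entries of size at most $C\lambda$.
Take the candidate $\tT=\hT'+\Gamma$. Subtracting the identities
\[
\tT^{-1}=Q-Q\Gamma Q+Q\Gamma\tT^{-1}\Gamma Q,\qquad
\Sigma=\Sigma'-\Sigma'\Gamma\Sigma'+\Sigma'\Gamma\Sigma\Gamma\Sigma'
\]
and using $\|\Delta'\|_F\le C\ell$, we obtain
\[
\tT^{-1}-S=Z'-N+O(\tau^2\ell)+O(\|Y\|\tau),\qquad N=Q\Gamma Q-\Sigma'\Gamma\Sigma' .
\]
The tuple $N$ is supported between the two copies.
It satisfies $\|N\|_\infty\le C\lambda\|\Gamma\|_1\le C\lambda\tau\le\lambda/2$ for small $c_0$.
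By (S2), $Z'-N$ is admissible for $\tT$ except at the $2h_0^2$ positions of $\Gamma$.
Lemma \ref{stab} gives
\[
\|\Delta-\Delta'\|_F=\|\hT-\tT\|_F\le C(\lambda+\tau^2\ell+\|Y\|\tau).
\]
By (\ref{key}) and (\ref{Y}),
\[
\Upsilon-\Upsilon'=\Delta'\Gamma\Delta'+O(\ell\lambda+\tau^2\ell^2)+o_p(\tau\ell^2).
\]
Since $\Delta'_1$ is block diagonal, Lemma \ref{gadget} shows that, with probability tending to one,
\[
(\Delta'_1\Gamma\Delta'_1)_{12}=\tau(\gamma_1^T\Delta'_1e_1)(\gamma_2^T\Delta'_1e_2)\ge c\tau\ell^2 .
\]
Choose $c_0$ small enough to absorb the term $\tau^2\ell^2$.
There is then a constant $C_1\ge1$ such that, if $\ell\min\{\delta,1\}\ge C_1\lambda$, with probability tending to one
\begin{equation}\label{ex2}
\mathrm{sign}(a_1)(\rem_{12}-\rem'_{12})\ge c\,\ell^2\min\{\delta,1\}.
\end{equation}

\emph{Conclusion.}
If $\ell\min\{\delta,1\}<C_1\lambda$, then $\ell^2\min\{\delta,1\}\le C_1\ell\min\{\delta,\lambda\}$, so the right side of (\ref{ex1}) is already of order $b$.
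Otherwise, use the construction that corresponds to the larger term of $b$.
In either case, $\varsigma_n(\rem_{12}-\rem'_{12})\ge cb$ with probability tending to one. Set
\[
N_n=\varsigma_n\sqrt n\,\Big(\sum_ka_k\Xi^{[k]}_{12}+\rem'_{12}\Big)\Big/\hat\sigma_{12}.
\]
By (\ref{null}) and the end of the proof of Theorem \ref{upper}, $N_n\to_DN(0,1)$, and $\hat\sigma_{12}\le C$ with probability tending to one.
This proves the displayed claim. The other claims follow from it and Theorem \ref{upper}. \qed

\subsection{Proof of Theorem \ref{minimax}}

Let $q=\lfloor(s-2)/4\rfloor$ and
\[
\theta^2=\frac{\eta}{8K(2+\eta)}\,\frac{\log p}{n},\qquad
\theta_1=\min\Big\{\theta,\frac{\delta}{2\sqrt q}\Big\},\qquad \theta_2=\dots=\theta_K=0 .
\]
Draw a set $\cU\subset\{3,\dots,p\}$ of size $q$ uniformly.
Let $\Theta_k$ be the matrix of the quadratic form
\[
\sum_{u\notin\cU}x_u^2+\sum_{u\in\cU}(x_u+\theta x_1+\theta_kx_2)^2 .
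\]
It has at most $4q+2\le s$ non-zero off-diagonal entries, and $\|\Theta_k-I\|\to0$. Moreover,
\[
\|\Theta_1-\Theta_2\|_F^2=2q\theta_1^2+2q^2\theta^2\theta_1^2+q^2\theta_1^4\le4q\theta_1^2\le\delta^2 .
\]
So the tuple lies in $\cG(s,Ks,\delta)$, and $\psi:=\Psi_{12}=a_1q\theta\theta_1$ satisfies $|\psi|\ge c_\eta b$.

Let $\mathcal L_{\cU}$ be the likelihood ratio against the identity tuple, under which expectation is written $E_0$.
Given the first two variables, the model is a Gaussian mean shift on $\cU$.
With $J=|\cU\cap\cU'|$, this gives
\[
E_0(\mathcal L_{\cU}\mathcal L_{\cU'})=\prod_k\big\{1-2J(\theta^2+\theta_k^2)\big\}^{-n/2}\le e^{4Kn\theta^2J},
\]
since $q\theta^2\to0$.
For independent $\cU$ and $\cU'$, the variable $J$ is hypergeometric.
Its moment generating function is at most that of the corresponding binomial variable \cite[Theorem 4]{H}.
The $\chi^2$ divergence of the mixture therefore satisfies
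\[
1+\chi^2\le\exp\Big\{\frac{q^2}{p-2}\,p^{\eta/(4+2\eta)}\Big\}\to1,
\]
because $q^2/p\le p^{-\eta/(2+\eta)}$. So the total variation distance tends to zero.

Suppose that $\hat\psi$ has the stated uniform limit.
Then $P(\hat\psi\le\psi)\to1/2$ under the mixture, and hence under the identity tuple.
Under that tuple, the same probability is $\Phi(\sqrt n\,\psi/\sigma)+o(1)$.
This forces $\sqrt n\,\psi\to0$, and so $\sqrt n\,b\to0$. \qed

\subsection{Proof of Theorem \ref{star}}

Put $\ell_0=\sqrt q\,\lambda\to t$. We have
\[
M(x)^{-1}=I-x(e_1w^T+we_1^T)+x^2ww^T,
\]
so the eigenvalues of $M(x)$ lie in $[(2+x^2)^{-1},2+x^2]$.
All variances tend to one uniformly, so (F1) applies.
By screening, with probability tending to one, all nodes outside $\{1\}\cup\cU$ are isolated in $\hT$.

On the block $\{1\}\cup\cU$, take the candidate $M(\beta)$ in every group.
It soft-thresholds the covariances on the edges, as the graphical lasso does on trees \cite{FS}. Indeed,
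\[
M(\beta)^{-1}-\Sigma_k=\ell_0(e_1w^T+we_1^T)-(2\beta\ell_0+\ell_0^2)ww^T .
\]
This equals $\lambda$ on the edges, as (S3) allows.
Its entries on $\cU\times\cU$ are $O(1/q)=o(\lambda)$.
By (S2), the off-diagonal positions of $\cU\times\cU$ contribute nothing to the defect.
The edges and the diagonal contribute $O_p(\sqrt{q/n})+O(q^{-1/2})=o_p(1)$, as $q/n\asymp1/\log p$.

Let $\hat\theta_k$ be the first column of the $k$-th solution on this block.
By Lemma \ref{stab}, its Euclidean distance from $\bar\theta=(1+\beta^2)e_1+\beta w$ tends to zero in probability.
By (F2), $\|W\|=o_p(1)$ on the block. Hence
\[
\hat\theta_k^TS_k\hat\theta_k=\bar\theta^T\Sigma_k\bar\theta+o_p(1)=(1-\beta t)^2+\beta^2+o_p(1).
\]
On the screening event,
\[
T_{12}=-\sum_ka_k\,\frac{\hat\theta_k^TS_ke_2}{(S_k)_{22}} .
\]
The vectors $\hat\theta_k$ depend only on the data in the block, which are independent of variable $2$.
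Given these data, the variables $\sqrt n\,\hat\theta_k^TS_ke_2$ are independent with laws $N(0,\hat\theta_k^TS_k\hat\theta_k)$.
Finally, $\Psi_{12}=0$, while $(S_k)_{22}\to1$ and $\hat\sigma_{12}^2\to(1+\beta^2)\sum_ka_k^2$ in probability.
The claim follows. \qed

\subsection{Proof of Theorem \ref{prop}}

(i) Multiply the second sample by $\sqrt\omega$. The two populations become equal.
The sample correlations do not change, and the second weighted estimator and its de-biased version are divided by $\omega$.
So $z_{ij}$ equals the weighted statistic of the rescaled data for the contrast $(1,-1)$.
Theorem \ref{upper} with $\delta=0$ applies.

(ii) Let $q=\lfloor s/4\rfloor$, take $\cU\subset\{3,\dots,p\}$ of size $q$, and put
\[
F=(e_1+e_2)\mathbf 1_{\cU}^T+\mathbf 1_{\cU}(e_1+e_2)^T,\qquad B=\frac{3(1+A)}{1-\omega}.
\]
With $(\omega_1,\omega_2)=(1,\omega)$, let $\Theta_k=\omega_k(I+B\lambda F)$.
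This tuple belongs to $\cG(s,2s,\infty)$, because $\lambda\|F\|_F\le\ell\to0$.
After the reduction in Step 1, take
\[
\tT_k=\Theta_k-\omega_k^2\mu_kF,\qquad (\mu_1,\mu_2)=(\lambda+\rho,\lambda-\rho).
\]
By the choice of $B$, on the support of $F$ the entries of $\tT_1$ exceed those of $\tT_2$, which are positive.
The subgradient there is $(\mu_1,\mu_2)$.
At the other off-diagonal positions, take $\widetilde Z=-W$.
Since $\tT_k^{-1}-\Sigma_k=\mu_kF+O(\ell^2)$, the defect is $O_p(\sqrt{q/n})+O(\ell^2)=o_p(\ell)$.

Thus $\Delta_k=-\omega_k^2\mu_kF+o_p(\ell)$.
As $\Sigma_k=I/\omega_k+O(\ell)$ and $(F^2)_{12}=q$, relations (\ref{ups}) and (\ref{Y}) give
$(\Upsilon_k)_{12}=-\omega_k^3\mu_k^2q+o_p(\ell^2)$. Therefore
\[
\rem_{12}=-\omega q\big\{(\lambda+\rho)^2-\omega^2(\lambda-\rho)^2\big\}+o_p(\ell^2).
\]
The leading term is at least $\omega(1-\omega^2)q\lambda^2\asymp\ell^2$ in size.
Since $\sqrt n\,\ell^2\to\infty$, while $\sqrt n\,\Xi^{[k]}_{12}$ and $\hat\sigma_{12}$ are bounded in probability, $|z_{12}|\to\infty$ in probability. \qed

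\end{document}
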